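# A Short Proof of the Convergence Rate for Sparsely Sampled Functional Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Sparse Index Model Functional Estimation* (SIMFE), due to Radchenko, Qiao and James, fits an index model to curves that are observed with error at a few time points. The existing proof of its convergence rate rests on the asymptotic expansions of minimum average variance estimation. We give a short, self-contained proof that avoids them. First, the Gaussian predictor model cancels the smoothing bias of the estimating equation exactly. Second, a sharp bound is needed only at the true index space, and a crude derivative bound suffices elsewhere. Finally, computing variances in a Sobolev norm makes them uniform in the parameters. The proof covers the initial estimator and the convergence of the algorithm, and it removes a logarithm from the rate. We also make explicit two necessary conditions that the original statement leaves implicit.

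*Some key words:* Functional Regression; Index Model; Measurement Error; Minimum Average Variance Estimation; Rate of Convergence

## 1 Introduction

Regression on functional predictors is a basic problem of functional data analysis; see Ramsay and Silverman (2005). A flexible way to relate a scalar response to a curve is the index model

$$Y_i=m\Big(\int\beta(t)X_i(t)\,dt\Big)+\varepsilon_i,\tag{1}$$

studied by James and Silverman (2005) and Chen *et al.* (2011). Radchenko, Qiao and James (2015), henceforth RQJ, introduced SIMFE to fit such models to several sparsely observed predictors. Their main result, Theorem 3, states that with $d$ indices in total the index functions are estimated at the rate

$$n^{-4/(d+4)}\log n+n^{-1/2}.\tag{2}$$

SIMFE builds on the minimum average variance estimation (MAVE) method of Xia *et al.* (2002), with a decreasing bandwidth as in Hristache *et al.* (2001). Theory for MAVE and its variants was developed by Xia (2007, 2008), Li *et al.* (2010) and Yin and Li (2011). See Pautrel and Portier (2026) for recent work on the optimization problem. RQJ obtain (2) from two expansions in the supplement of Xia (2008), Lemma A.5 and a generalization of Lemma A.4, together with Theorem 4 of Li *et al.* (2010). Most of the work lies in those cited results.

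In this article we prove the theorem directly. Beyond elementary probability, we use only Bernstein's inequality, Morrey's inequality and one inequality for $L^\nu$ norms. The main observation is that, in the Gaussian model underlying SIMFE, each predictor is an affine function of the true index plus a conditionally centered remainder. Local linear residuals are exactly orthogonal to the affine part, so the estimating equation needs no bias expansion.

The ingredients have precedents. The use of linear conditional means goes back to Brillinger (1983) and Li and Duan (1989), and Ma and Zhu (2012) explain their role in estimating equations. Closest to our argument is Xu *et al.* (2026), who study a different, single-index estimator under Gaussian design. They also condition on the indices, bound a quadratic form and control a Hessian uniformly. Combining a score bound at the truth with a derivative bound nearby is the classical method of Cramér (1946). Bounding suprema through moments and an embedding theorem is also classical; see Ibragimov and Has'minskii (1981).

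Section 2 describes the model and the algorithm, and Section 3 states the result. Appendix A lists the assumptions and compares them with those of RQJ. Appendices B and C contain the proof. Appendix D shows why the two implicit conditions are needed.

## 2 SIMFE

We recall the model in Section 2.1 and the fitting method in Section 2.2. Both are due to RQJ. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm.

### 2.1 Scalar Response Model

For $j=1,\dots,p$ let $\mathbf s_j(t)$ be an orthonormal basis of dimension $q_j$. The predictors are $X_{ij}(t)=\mathbf s_j(t)^\top\delta_{ij}$ and the index functions are $\boldsymbol\beta_j(t)=B_{0j}^\top\mathbf s_j(t)$, where $B_{0j}$ is $q_j\times d_j$ of known rank $d_j$. Put $q=\sum q_j$, $d=\sum d_j$ and $B_0=\operatorname{diag}(B_{01},\dots,B_{0p})$, and stack the $\delta_{ij}$ into $\delta_i$. A *block matrix* will mean a block diagonal matrix whose blocks are $q_j\times d_j$ or $d_j\times d_j$, as the context requires. We take $B_0^\top B_0=I$, which changes the estimation error by at most a constant factor.

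The configuration $\tau_i$ of observation times takes finitely many values, each with positive probability, and is independent of $(\delta_i,Y_i)$. Let $S_\tau$ be the basis matrix at configuration $\tau$. We observe independent copies $(\tau_i,W_i,Y_i)$, $i=1,\dots,n$, from the model

$$\delta_i\sim\mathcal N(\mu,\Delta),\qquad E(Y_i\mid\delta_i)=m(B_0^\top\delta_i),\qquad W_i\mid\tau_i,\delta_i,Y_i\sim\mathcal N(S_{\tau_i}\delta_i,\sigma^2I),\tag{3}$$

with $\Delta$ positive definite and $\sigma^2>0$. Write $\theta=(\mu,\Delta,\sigma^2)$, with true value $\theta_0$. Given $(\tau_i,W_i)$, the vector $\delta_i$ is normal with covariance and mean

$$\tilde\Delta_{\tau_i}(\theta)=(\Delta^{-1}+\sigma^{-2}S_{\tau_i}^\top S_{\tau_i})^{-1},\qquad x_i(\theta)=\tilde\Delta_{\tau_i}(\theta)(\Delta^{-1}\mu+\sigma^{-2}S_{\tau_i}^\top W_i).\tag{4}$$

We omit the argument when $\theta=\theta_0$. Let $u_i=B_0^\top x_i$ and $\Sigma_\tau=B_0^\top\tilde\Delta_\tau B_0$, and let $m_\tau$ be the convolution of $m$ with $\mathcal N(0,\Sigma_\tau)$. Taking conditional expectations in (3) gives

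$$Y_i=m_{\tau_i}(u_i)+\epsilon_i,\qquad E(\epsilon_i\mid\tau_i,W_i)=0.\tag{5}$$

### 2.2 The Fitting Method

Let $\hat\theta$ be the maximum likelihood estimate based on the $(\tau_i,W_i)$, which is the target of the EM algorithm of RQJ, and put $\hat x_i=x_i(\hat\theta)$. For a current block matrix $B$, let $\mathrm{KL}_{il}$ be the Kullback–Leibler divergence between the centered normal laws with covariances $B^\top\tilde\Delta_{\tau_i}(\hat\theta)B$ and $B^\top\tilde\Delta_{\tau_l}(\hat\theta)B$. Given kernels $K$ and $\kappa$ and a trimming function $\rho$, set $K_h(u)=h^{-d}K(u/h)$ and

$$\tilde K_{il}=K_h\{B^\top(\hat x_l-\hat x_i)\}\,\kappa(\mathrm{KL}_{il}/h),\qquad \hat f_i=\frac1n\sum_lK_h\{B^\top(\hat x_l-\hat x_i)\},\qquad \omega_i=\frac{\rho(\hat f_i)}{\hat f_i},$$

with $0/0=0$. The trimmed, bias corrected SIMFE criterion is

$$\frac1{n^2}\sum_{i,l}\omega_i\tilde K_{il}\,(Y_l-a_i-c_i^\top B^\top\hat x_l)^2.\tag{6}$$

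*Step One* minimizes (6) over the $(a_i,c_i)$. *Step Two* minimizes it over block matrices $B$, holding the $a_i$, $c_i$, $\omega_i$ and $\tilde K_{il}$ fixed. Let $h_0\propto n^{-1/(q+4)}$ and $h_{opt}\propto n^{-1/(d+4)}$, and fix $c\in(0,1)$.

**Algorithm 1** (Scalar response SIMFE)

1. Set $h=h_0$ and run Step One with $B=I_q$ and a $q$-variate kernel. Initialize the $j$th block of $B$ with $d_j$ leading orthonormal eigenvectors of the $j$th diagonal block of $\hat\Lambda=n^{-1}\sum_i\rho(\hat f_i)c_ic_i^\top$. This is the groupwise outer product of gradients estimator.
2. Alternate Steps One and Two until convergence.
3. Replace $h$ by $ch$. Stop if $h\le h_{opt}$, and otherwise return to 2.

With $\hat B$ the final value of $B$, the estimates are $\hat{\boldsymbol\beta}_j(t)=\hat B_j^\top\mathbf s_j(t)$.

## 3 Theoretical Results

Only the span of the index functions is identified, so the error is measured by

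$$r(\hat{\boldsymbol\beta}_j,\boldsymbol\beta_j)=\min_{A_j}\|A_j\hat{\boldsymbol\beta}_j-\boldsymbol\beta_j\|_{L^2}=\min_{A_j}|\hat B_jA_j^\top-B_{0j}|,$$

where $A_j$ ranges over $d_j\times d_j$ matrices.

**Theorem 1** *Under Assumptions 1–4 of Appendix A, with probability tending to one, the iteration in Algorithm 1 is well defined and converges at every bandwidth. Moreover, for $j=1,\dots,p$,*

$$r(\hat{\boldsymbol\beta}_j,\boldsymbol\beta_j)=O_p\big(h_{opt}^4+n^{-1/2}\big)=O_p\big(n^{-4/(d+4)}+n^{-1/2}\big).\tag{7}$$

*The same holds for any initial block matrix with orthonormal columns and error $O_p(h_0^2)$.*

The bound (7) implies (2). For $d\le3$ both give the parametric rate. For $d=4$ the bound (7) is still parametric, and for $d\ge5$ it improves on (2) by a factor of $\log n$.

Our assumptions follow from those of RQJ once two conditions are made explicit: $K$ is even, and $\theta$ is identifiable. Appendix D shows that the rate (2) can fail without either one.

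The proof studies the estimating function $G$ whose zeros are the fixed points of the iteration. Lemma 4 shows that the derivative of $G$ across index spaces is close to a fixed negative definite operator. Lemma 5 shows that $G=O_p(h^4+n^{-1/2})$ at the truth. Lemma 6 places the starting value where these facts apply, and a contraction argument finishes the proof.

## A Theoretical Assumptions

As in RQJ, $\rho$ is bounded with a bounded second derivative, vanishes on $(-\infty,w_0]$ and is positive elsewhere. The threshold $w_0>0$ is small, by which we mean smaller than the maxima of the densities of $x_i$ and $u_i$.

1. $E|Y|^5<\infty$.
2. The kernels are nonnegative, with compact support and bounded second derivatives. The kernel $K$ is an even density, and $\kappa$ is scaled so that $\kappa(0)=1$.
3. The vector $x_i$ has a density, and there is no $a\ne0$ with $a^\top\nabla m_\tau(u)=0$ for all $\tau$ and $u$.
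4. The matrices $S_\tau$ are not all square with a common value of $S_\tau^\top S_\tau$.

Assumption 1 is A1 of RQJ. Assumption 2 is their A2 with the symmetry convention of the MAVE literature; see condition C4 of Xia (2007).

Assumption 3 follows from their A5, which is stated in terms of the density of $x_i$ and requires a weighted covariance of $\nabla m_\tau$ to be nonsingular. By (4), this density exists exactly when every $S_\tau$ has rank $q$.

Assumption 4 excludes only the designs in which $\theta$ is not identifiable. The proof of RQJ presupposes it, since that proof uses the root-$n$ consistency of $\hat\theta$. We need neither A3 nor A4.

The criterion of RQJ has a further factor $1\{|x_i|\le n\}$. We omit it because, with probability tending to one, it equals one for every $i$.

## B Preliminary Results

Put $N=nh^d$. The $O(\log n)$ bandwidths of the algorithm form a geometric sequence and satisfy $h\le h_0$ and $N^{-1}\le Ch^4$. Constants $C$ and terms $O(\cdot)$, $o(\cdot)$ are nonrandom and uniform over subjects, bandwidths and parameters. We take $n$ large, and abbreviate "with probability tending to one" to w.h.p.

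### B.1 The Gaussian Structure

Call the value of $\Sigma_{\tau_i}$ the *class* $k_i$ of subject $i$. The link in (5) depends only on the class, so we write $m_k$ for it and put $\nabla_i=\nabla m_{k_i}(u_i)$.

Each $m_k$ is real analytic. Indeed, it is a Gaussian function times a Laplace transform. The transform converges absolutely almost everywhere because $E|Y|<\infty$, and hence everywhere by convexity.

Given $\tau$, the vector $x$ is nondegenerate normal and $u\sim\mathcal N(B_0^\top\mu,B_0^\top\Delta B_0-\Sigma_\tau)$. Thus $u$ is independent of $\tau$ within a class. The law of $x$ given $(k,u)$ is therefore a mixture of Gaussian conditional laws, with weights free of $u$. This has three consequences.

- $E(x\mid k,u)$ is affine in $u$.
- $E\{P(x)\mid k,u\}$ is a polynomial in $u$ for every polynomial $P$.
- $\Omega_i=\operatorname{Cov}(x_i\mid k_i,u_i)$ satisfies $a^\top\Omega_ia\ge C^{-1}|a|^2$ whenever $B_0^\top a=0$.

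Let $z_l=x_l-E(x_l\mid k_l,u_l)$. Let $\mathcal G_0$ be the $\sigma$-field generated by all the $(k_l,u_l)$, and $\mathcal G_1$ the one generated by all the $(\tau_l,W_l)$. The subjects are independent given either one, and (5) gives

$$E(z_l\mid\mathcal G_0)=0,\qquad E(\epsilon_l\mid\mathcal G_0)=0,\qquad E(z_l\epsilon_l\mid\mathcal G_0)=0.\tag{8}$$

Let $f_k(u)$ be the joint density of $(k,u)$, and put $f=\sum_kf_k$ and $\omega(u)=\rho\{f(u)\}/f(u)$. The function $\omega$ has compact support and is positive on a nonempty open set. By analyticity and Assumption 3, $E\{\omega(u_i)\nabla_i\nabla_i^\top\}$ is positive definite.

Let $\mathcal F$ be the space of block matrices $V$ with $B_0^\top V=0$, and let $\Pi$ be the orthogonal projection onto $\mathcal F$. By the lower bound on $\Omega_i$,

$$JV=\Pi\,E\{\omega(u_i)f_{k_i}(u_i)\,\Omega_iV\nabla_i\nabla_i^\top\}\tag{9}$$

defines a symmetric positive definite operator on $\mathcal F$.

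### B.2 Coordinates and a Variance Inequality

At bandwidth $h$ we use coordinates $\xi=(F,\vartheta,A)$ defined by

$$B=\bar BA,\qquad\bar B=B_0+h^{3/2}F,\qquad\theta=\theta_0+h^{3/2}\vartheta,\tag{10}$$

where $F\in\mathcal F$ and $A$ is a $d\times d$ block matrix. Thus $F$ determines the index space and $A$ selects a basis of it. The scale $h^{3/2}$ lies between the initial error $h^2$ and the bandwidth. We regard the quantities in Section 2.2 as functions of $\xi$, with $\theta$ in place of $\hat\theta$. With $\mathcal O$ the set of orthogonal block matrices, put

$$\Xi=\{|F|<1,\ |\vartheta|<1,\ \operatorname{dist}(A,\mathcal O)<1/2\},\qquad\Xi_n=\{\xi\in\Xi:\operatorname{dist}(A,\mathcal O)\le h_0^{1/4}\}.$$

For a function $\phi$ on $\Xi$, let $\|\phi\|_*$ be the supremum norm, and $\|\phi\|$ the $L^\nu$ norm, of all its derivatives of order at most two. Here $\nu>\max(2,\dim\Xi)$ is fixed.

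Morrey's inequality states that on a bounded convex open set of dimension less than $\nu$, the supremum of a function is at most a constant times the $L^\nu$ norm of the function and its gradient (Adams and Fournier, 2003, Theorem 4.12). The set $\Xi$ is a union of translates of one such set. Together with the product rule, this gives

$$\sup_\Xi(|\phi|+|\partial\phi|)\le C\|\phi\|,\qquad\|\phi\|\le C\|\phi\|_*,\qquad\|\phi_1\phi_2\|\le C\|\phi_1\|\|\phi_2\|.$$

**Lemma 1** *If the random functions $\phi_l$ are martingale differences, then*

$$\Big(E\Big\|\sum_l\phi_l\Big\|^4\Big)^{1/2}\le C\sum_l\big(E\|\phi_l\|^4\big)^{1/2}.$$

*Proof.* In any $L^\nu$ space with $\nu\ge2$,

$$\|S+\phi\|^2\le\|S\|^2+2\ell_S(\phi)+(\nu-1)\|\phi\|^2,$$

where $\ell_S$ is a linear functional of norm $\|S\|$ (Pinelis, 1994, Proposition 2.1; Dümbgen *et al.*, 2010, Lemma 2.4). Squaring gives

$$\|S+\phi\|^4\le\|S\|^4+4\|S\|^2\ell_S(\phi)+2C\|S\|^2\|\phi\|^2+C^2\|\phi\|^4.$$

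Let $S$ be a partial sum and $\phi$ the next term. The linear term has mean zero, so Cauchy–Schwarz yields $(E\|S+\phi\|^4)^{1/2}\le(E\|S\|^4)^{1/2}+C(E\|\phi\|^4)^{1/2}$. Now use induction. ∎

### B.3 The Local Weights

Put $t^0_{il}=(u_l-u_i)/h$. Note that w.h.p. $\max_l|x_l|\le\log n$.

**Lemma 2** *Let $\varphi(A,t)$ be Lipschitz and vanish for $t$ outside a fixed ball, with $A$ as in $\Xi$. Let $P$ be a polynomial of degree at most two. Then w.h.p., for all $i$, $k$, $h$ and $A$,*

$$\frac1N\sum_{l:k_l=k}\varphi(A,t^0_{il})P(x_l)=f_k(u_i)\,E\{P(x)\mid k,u=u_i\}\int\varphi(A,t)\,dt+O(h).$$

*Proof.* Multiply $P(x_l)$ by $1\{|x_l|\le\log n\}$. W.h.p. this changes none of the sums, and it changes their means by less than any power of $n$. The term $l=i$ contributes $O(N^{-1}\log^2n)=O(h)$.

Given $u_i$, the other terms are independent, bounded by $C\log^2n$, and nonzero with probability $O(h^d)$. Their normalized sum has the stated mean, because $f_k(u)E\{P(x)\mid k,u\}$ is bounded and Lipschitz. By Bernstein's inequality, it deviates from its mean by more than $h$ with probability at most $2\exp\{-Nh^2/(C\log^4n)\}$. Since $Nh^2\ge C^{-1}h_0^{-2}$, we may take a union bound over $i$, $k$, $h$ and an $n^{-2}$-net of values of $A$. The Lipschitz property covers the remaining $A$. ∎

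The conclusions in the rest of this subsection hold w.h.p. Choose $R$ so that $K(A^\top t)=0$ on $\Xi$ whenever $|t|\ge R-1$. Call $l$ a *neighbor* of $i$, written $l\sim i$, if $|t^0_{il}|\le R$. Lemma 2 with a bump function gives

$$\sum_{l:|t^0_{il}|\le2R}(1+|x_l|^2)\le CN.\tag{11}$$

By (4), for each configuration $x_l(\theta)$ is an affine function of $x_l$ with coefficients smooth in $\theta$. Therefore

$$\bar B^\top x_l(\theta)=u_l+h^{3/2}\zeta_l,\qquad\zeta_l=F^\top x_l(\theta)+h^{-3/2}B_0^\top\{x_l(\theta)-x_l\},\tag{12}$$

where $\|\zeta_l\|_*\le C(1+|x_l|)$, and $\zeta_l=0$ at $(F,\vartheta)=0$. Define

$$t_{il}=t^0_{il}+h^{1/2}(\zeta_l-\zeta_i),\qquad w_{il}=\tilde K_{il}/n=N^{-1}K(A^\top t_{il})\,\kappa(\mathrm{KL}_{il}/h).$$

Then $\|t_{il}-t_{il}^0\|_*\le Ch^{1/2}\log n$. The divergence $\mathrm{KL}_{il}$ is free of $A$ and smooth in $h^{3/2}(F,\vartheta)$, and it vanishes at the origin exactly when $k_l=k_i$. Hence $w_{il}=0$ unless $l\sim i$ and $k_l=k_i$, and in that case $\|\mathrm{KL}_{il}/h\|_*\le Ch^{1/2}$.

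Apply Lemma 2 at $(F,\vartheta)=0$, and then the mean value theorem with (11). For fixed polynomials $Q$ and $P$, the latter of degree at most two, we get

$$\sum_lw_{il}Q(t_{il})P\{x_l(\theta)\}=f_{k_i}(u_i)\,E\{P(x_i)\mid k_i,u_i\}\int Q(t)K(A^\top t)\,dt+O(\lambda),\tag{13}$$

where $\lambda=h+(|F|+|\vartheta|)h^{1/2}\log n=o(1)$. In the same way, $\hat f_i=f(u_i)/|\det A|+O(\lambda)$. Thus $\omega_i$ vanishes identically unless $|u_i|\le R'$, for some constant $R'$. Call $i$ *active* if $|u_i|\le R'+1$. From now on $i$ ranges over active subjects only.

Let $\psi_{il}=(1,t_{il}^\top)^\top$ and $M_i=\sum_lw_{il}\psi_{il}\psi_{il}^\top$. By (13), $M_i\succeq C^{-1}I$. Consider weighted least squares regression on $\psi_{il}$ with weights $w_{il}$. Its slope weights $\gamma_{il}$ are the last $d$ coordinates of $w_{il}M_i^{-1}\psi_{il}$. The residual of $x_l(\theta)$ in this regression is

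$$\tilde x_{il}=x_l(\theta)-\Big\{\sum_{l'}w_{il'}x_{l'}(\theta)\psi_{il'}^\top\Big\}M_i^{-1}\psi_{il}.$$

Since $\bar B^\top x_l(\theta)=\bar B^\top x_i(\theta)+ht_{il}$ is fitted exactly, $\bar B^\top\tilde x_{il}=0$. The chain rule and (11) give, for $l\sim i$,

$$\|\omega_i\|_*+\|\psi_{il}\|_*+\|M_i^{-1}\|_*\le C,\qquad\|w_{il}\|_*+\|\gamma_{il}\|_*\le C/N,\qquad\|\tilde x_{il}\|_*\le C(1+|x_l|).\tag{14}$$

These functions depend on $F$ only through the $t_{il}$ and $\mathrm{KL}_{il}/h$. Their first derivatives in $F$ therefore obey the same bounds with an extra factor $h^{1/2}\log n=o(1)$.

Finally, put $\hat\Omega_i=\sum_lw_{il}\tilde x_{il}\tilde x_{il}^\top=\sum_lw_{il}\tilde x_{il}x_l(\theta)^\top$. The main term of (13) factors into a moment of $x$ and a moment of $t$. Hence, on $\Xi_n$,

$$\hat\Omega_i=f_{k_i}(u_i)\,\Omega_i+o(1),\qquad\omega_i=\omega(u_i)+o(1).\tag{15}$$

### B.4 The Local Fits

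From now on $c_i$ denotes the Step One slope with respect to $\bar B^\top x_l(\theta)$, which is $A$ times the slope in (6). Let $\tilde Y_{il}$ be the residual of that fit. Then

$$c_i=h^{-1}\sum_l\gamma_{il}Y_l,\qquad v_i:=\sum_lw_{il}x_l(\theta)\tilde Y_{il}=\sum_lw_{il}\tilde x_{il}Y_l.$$

For a neighbor $l$ in the class of $i$, Taylor's theorem gives

$$Y_l=m_{k_i}(u_i)+\nabla_i^\top(u_l-u_i)+e_{il},\qquad e_{il}=b_{il}+\epsilon_l,\qquad|b_{il}|\le Ch^2,$$

where $b_{il}$ is $\mathcal G_0$-measurable and free of $\xi$. Substitute $u_l-u_i=ht_{il}-h^{3/2}(\zeta_l-\zeta_i)$. As the fit reproduces affine functions of $t_{il}$, we obtain the exact identities

$$c_i=\nabla_i-h^{1/2}\sum_l\gamma_{il}\zeta_l^\top\nabla_i+h^{-1}\sum_l\gamma_{il}e_{il},\tag{16}$$

$$v_i=-h^{3/2}\sum_lw_{il}\tilde x_{il}\zeta_l^\top\nabla_i+\sum_lw_{il}\tilde x_{il}e_{il}.\tag{17}$$

The noise in these identities needs to be controlled only on average over $i$. For functions $y_i$ on $\Xi$, write $[\![y_i]\!]=(n^{-1}\sum_i\|y_i\|^4)^{1/4}$.

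**Lemma 3** *Let $\mathcal G$ be $\mathcal G_0$ or $\mathcal G_1$. Let $\eta_l$ be a fixed function of subject $l$ with $E(\eta_l\mid\mathcal G)=0$ and $E|\eta_l|^4<\infty$, and let $\phi_{il}$ be $\mathcal G$-measurable functions on $\Xi$. Let $\mathcal E$ be the event that every subject has at most $CN$ neighbors and that $\|\phi_{il}\|\le CN^{-1}1\{l\sim i\}$ for all $i,l$. Then*

$$E\Big(1_{\mathcal E}\,[\![\,\textstyle\sum_l\phi_{il}\eta_l\,]\!]^4\Big)=O(h^8).$$

*Proof.* Condition on $\mathcal G$, which determines $\mathcal E$, and put $s_l^4=E(|\eta_l|^4\mid\mathcal G)$. On $\mathcal E$, Lemma 1 and Cauchy–Schwarz give

$$E\Big(\Big\|\sum_l\phi_{il}\eta_l\Big\|^4\,\Big|\,\mathcal G\Big)\le C\Big(N^{-2}\sum_{l\sim i}s_l^2\Big)^2\le CN^{-3}\sum_{l\sim i}s_l^4.$$

The average over $i$ is at most $CN^{-2}n^{-1}\sum_ls_l^4$, whose mean is $O(h^8)$. ∎

By Assumption 1 and Hölder's inequality, $\epsilon_l$ times any polynomial in $|x_l|$ has a finite fourth moment.

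## C Proof of Theorem 1

Write the Step Two candidate as $(\bar B+D)A$, with $D$ a block matrix. Up to a constant, (6) equals $H(D)-2\langle G,D\rangle$, where

$$G=\frac1n\sum_i\omega_iv_ic_i^\top,\qquad H(D)=\frac1n\sum_{i,l}\omega_iw_{il}\{c_i^\top D^\top x_l(\theta)\}^2.\tag{18}$$

Note that $\bar B^\top G=0$. We work with the rescaled score $g=h^{-3/2}\Pi G$.

### C.1 The Derivative of the Score

**Lemma 4** *W.h.p. the following hold at every bandwidth. On $\Xi$, $|\partial g|\le C$ and $|g(0,0,A)|\le Ch^{1/4}$. On $\Xi_n$, $\partial_Fg=-J+o(1)$, and*

$$H(V)\le C|V|^2,\qquad H(\bar BT+V)\ge\tfrac23\langle V,JV\rangle,\qquad H(\bar BT)\ge C^{-1}h^2|T|^2\tag{19}$$

*for all $V\in\mathcal F$ and all $d\times d$ block matrices $T$.*

*Proof.* Apply Lemma 3, with $\mathcal G=\mathcal G_1$, to $\sum_l\gamma_{il}\epsilon_l$ and to $\sum_lw_{il}\tilde x_{il}\epsilon_l$. For the second sum take $\eta_l=(1+|x_l|)\epsilon_l$. By Markov's inequality, the probability that the bounds of Section B.3 hold and either sum has $[\![\cdot]\!]>h^{7/4}$ is $O(h)$. These probabilities add up to $O(h_0)$ over the bandwidths. The corresponding sums with $b_{il}$ in place of $\epsilon_l$ have norm $O(h^2)$.

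Hence w.h.p. (16) gives $[\![c_i-\nabla_i]\!]\le Ch^{1/2}$, and then (17) gives

$$\Big\|\,g+\Pi\,\frac1n\sum_{i,l}\omega_iw_{il}\tilde x_{il}\zeta_l^\top\nabla_i\nabla_i^\top\Big\|\le Ch^{1/4}.$$

The normalized double sum has bounded norm by (11) and (14), and it vanishes at $(F,\vartheta)=0$. This proves the claims on $\Xi$.

Now differentiate the double sum in $F$, in the direction $V$. Derivatives falling on $\omega_iw_{il}\tilde x_{il}$ contribute $o(|V|)$. The derivative of $\zeta_l$ is $V^\top x_l(\theta)$, and it contributes $\Pi n^{-1}\sum_i\omega_i\hat\Omega_iV\nabla_i\nabla_i^\top$. By (15) and the law of large numbers, this is $JV+o(|V|)$ on $\Xi_n$.

The first bound in (19) follows from (11) and $[\![c_i]\!]\le C$. For the second, replacing $x_l(\theta)$ by its residual $\tilde x_{il}$ can only decrease $H$. Therefore

$$H(\bar BT+V)\ge\frac1n\sum_i\omega_ic_i^\top V^\top\hat\Omega_iVc_i=\langle V,JV\rangle+o(|V|^2).$$

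For the third, $c_i^\top T^\top\bar B^\top x_l(\theta)$ is affine in $t_{il}$ with slope $hTc_i$. Since $M_i\succeq C^{-1}I$, we get $H(\bar BT)\ge C^{-1}h^2n^{-1}\sum_i\omega_i|Tc_i|^2$. Finally, $n^{-1}\sum_i\omega_ic_ic_i^\top$ is within $o(1)$ of the positive definite matrix $E\{\omega(u_i)\nabla_i\nabla_i^\top\}$. ∎

### C.2 The Score at the Truth

**Lemma 5** *At the final bandwidth, $\sup_A|G(0,0,A)|=O_p(h^4+n^{-1/2})$.*

*Proof.* Set $(F,\vartheta)=0$, so that all functions depend on $A$ alone. The quantities $\omega_i$, $w_{il}$, $\psi_{il}$, $M_i$ and $\gamma_{il}$ are now $\mathcal G_0$-measurable. Their bounds from Section B.3, and the bounds on the number of terms in (11), thus hold on a $\mathcal G_0$-measurable event of probability tending to one. We work on that event.

Within a class, $x_l-z_l$ is affine in $t_{il}$ and is fitted exactly. So $\tilde x_{il}$ is also the residual of $z_l$, and

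$$v_i=\sum_lw_{il}z_le_{il}-\Big(\sum_lw_{il}z_l\psi_{il}^\top\Big)M_i^{-1}\Big(\sum_lw_{il}\psi_{il}e_{il}\Big).$$

By (8) and Lemma 3, both sums in parentheses have $[\![\cdot]\!]=O_p(h^2)$, and $[\![c_i]\!]=O_p(1)$. By Hölder's inequality, the product term contributes $O_p(h^4)$ to $G$.

Next write $c_i=\bar c_i+h^{-1}\sum_{l'}\gamma_{il'}\epsilon_{l'}$. By (16), $\bar c_i$ is $\mathcal G_0$-measurable and $\|\bar c_i\|\le C$. The rest of $G$ equals

$$\frac1n\sum_lU_l+\frac1{nh}\sum_{l\ne l'}U_{ll'}+\frac1{nh}\sum_lU_{ll},\tag{20}$$

where

$$U_l=z_l\sum_i\omega_iw_{il}e_{il}\bar c_i^\top,\qquad U_{ll'}=z_l\epsilon_{l'}\sum_i\omega_iw_{il}e_{il}\gamma_{il'}^\top.$$

Put $\chi_l=(1+|z_l|)(1+|\epsilon_l|)$ and $s_l^4=E(\chi_l^4\mid\mathcal G_0)$. Then $\|U_l\|\le C\chi_l$ and $\|U_{ll'}\|\le C\chi_l\chi_{l'}/N$. Also $U_{ll'}=0$ unless $|t^0_{ll'}|\le2R$.

*The linear term.* Given $\mathcal G_0$, the $U_l$ are independent, and they are centered by (8). By Lemma 1, the first term of (20) is $O_p(n^{-1/2})$.

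*The off-diagonal term.* Given $\mathcal G_0$, integrating out either subject $l$ or subject $l'$ makes $U_{ll'}$ vanish, again by (8). Apply Lemma 1 to the outer sum in $\sum_l\sum_{l'<l}U_{ll'}$. Apply it again to each inner sum, with a filtration that starts from subject $l$. Treating $l'>l$ in the reverse order, we obtain

$$E\Big(\Big\|\sum_{l\ne l'}U_{ll'}\Big\|^4\,\Big|\,\mathcal G_0\Big)^{1/2}\le\frac C{N^2}\sum_{|t^0_{ll'}|\le2R}s_l^2s_{l'}^2\le\frac CN\sum_ls_l^4=O_p(n/N).$$

So the second term of (20) is $O_p\{(nNh^2)^{-1/2}\}=O_p(hn^{-1/2})$.

*The diagonal term.* We claim that, uniformly in $l$ and $A$,

$$\sum_i\omega_iw_{il}\gamma_{il}=O(h/N).\tag{21}$$

If some term is nonzero, then all neighbors of $l$ are active. Let $i$ be a neighbor in the class of $l$. Here $\lambda=h$, so (13) shows that $\omega_i$ and $M_i^{-1}$ are within $O(h)$ of bounded values that do not depend on $i$. As $K$ is even, the value for $M_i^{-1}$ has no entries linking intercept and slope. Thus

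$$\omega_iw_{il}\gamma_{il}=N^{-2}\{\Gamma_l\,t^0_{il}K(A^\top t^0_{il})^2+O(h)\}$$

for a bounded matrix $\Gamma_l$. The function $tK(A^\top t)^2$ has integral zero, so Lemma 2, centered at $u_l$, proves (21).

It follows that $|U_{ll}|\le C\chi_l^2h/N$. The last term of (20) is therefore $O_p(1/N)=O_p(h^4)$. ∎

### C.3 The Initial Estimates

**Lemma 6** *We have $\hat\theta-\theta_0=O_p(n^{-1/2})$, and the initial matrix $B$ of Algorithm 1 satisfies $(I-B_0B_0^\top)B=O_p(h_0^2)$.*

*Proof.* For each $\tau$, form the normal law with the sample mean and covariance of those $W_i$ that have $\tau_i=\tau$. Take its Kullback–Leibler divergence from $\mathcal N(S_\tau\mu,S_\tau\Delta S_\tau^\top+\sigma^2I)$. Up to a constant, the negative log-likelihood is the sum of these divergences weighted by the group sizes.

This sum is $O_p(1)$ at $\theta_0$, and hence also at $\hat\theta$. So the fitted means and covariances are within $O_p(n^{-1/2})$ of the sample ones, and therefore of the true ones. They depend linearly on $\theta$, and it remains to check that this linear map is injective.

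Suppose that $S_\tau\mu'=0$ and $S_\tau\Delta'S_\tau^\top+aI=0$ for all $\tau$. If $a\neq0$, then every $S_\tau$ is square and $\Delta'=-a(S_\tau^\top S_\tau)^{-1}$, contrary to Assumption 4. So $a=0$, and full column rank gives $\mu'=0$ and $\Delta'=0$.

The second claim is trivial if $q=1$, so let $q\ge2$ and $h=h_0$. Then $n^{-1/2}=O(h^3)$. Model (3) also holds with $I_q$ in place of $B_0$ and with link $m(B_0^\top\cdot)$. Sections B.2–B.4 do not use the gradient condition in Assumption 3, so they apply to this model. The gradients are now $\nabla_i=B_0\nabla m_{\tau_i}(B_0^\top x_i)$.

Evaluate (16) at $\xi=(0,\hat\vartheta,I)$, where $\hat\vartheta=h^{-3/2}(\hat\theta-\theta_0)=O_p(h^{3/2})$. At this point, w.h.p., $\lambda\le2h$ and $|t_{il}-t_{il}^0|\le h$. The term of (16) containing $\zeta_l$ is $O(h^{1/2}|\hat\vartheta|)=O_p(h^2)$.

Also $b_{il}=h^2Q_i(t_{il})+O(h^3)$, for quadratic forms $Q_i$ with bounded coefficients. Since the odd moments of $K$ vanish, (13) gives $\sum_l\gamma_{il}b_{il}=O(h^3)$. Thus, uniformly in $i$,

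$$c_i=\nabla_i+y_i+O_p(h^2),\qquad y_i=h^{-1}\sum_l\gamma_{il}\epsilon_l,$$

and $[\![y_i]\!]=O_p(h)$ by Lemma 3. The cross term in $\hat\Lambda$ is

$$\frac1n\sum_i\rho(\hat f_i)y_i\nabla_i^\top=\frac1{nh}\sum_l\epsilon_l\sum_i\rho(\hat f_i)\gamma_{il}\nabla_i^\top.$$

The inner sums are bounded and $\mathcal G_1$-measurable, so this is $O_p(n^{-1/2}/h)=O_p(h^2)$. Consequently

$$\hat\Lambda=\frac1n\sum_i\rho(\hat f_i)\nabla_i\nabla_i^\top+O_p(h^2)=B_0\Lambda_nB_0^\top+O_p(h^2).$$

Here $\Lambda_n$ converges in probability to a matrix that is positive definite, by analyticity and Assumption 3. W.h.p. the $d_j$ leading eigenvalues of the $j$th diagonal block of $\hat\Lambda$ therefore exceed $C^{-1}$. Multiplying their eigenvector equations by $I-B_{0j}B_{0j}^\top$ proves the claim. ∎

### C.4 The Iteration

By Lemma 6, w.h.p. $\hat\vartheta=h^{-3/2}(\hat\theta-\theta_0)=o(1)$ at every bandwidth. The initial matrix has coordinates $A=B_0^\top B$ and $F=h_0^{-3/2}(I-B_0B_0^\top)BA^{-1}$. Hence w.h.p. it has $|F|=o(1)$ and $\operatorname{dist}(A,\mathcal O)\le h_0$. We argue deterministically on these events and that of Lemma 4.

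*One step.* Fix $h$ and a current point $(F,\hat\vartheta,A)\in\Xi_n$. Each block matrix can be written uniquely as $D=\bar BT+h^{3/2}V$, with $T=B_0^\top D$ and $V\in\mathcal F$. Since $\bar B^\top G=0$, Step Two minimizes

$$H(\bar BT+h^{3/2}V)-2h^3\langle g,V\rangle.$$

By (19), $H$ is positive definite, so the minimizer is unique. Define the symmetric operator $\bar H$ on $\mathcal F$ by $\langle V,\bar HV\rangle=\min_TH(\bar BT+V)$. Then $\frac23J\preceq\bar H\preceq CI$, and the minimizer has $V=\bar H^{-1}g$.

At the minimizer, $-\bar BT$ is an $H$-orthogonal projection of $h^{3/2}V$. So $H(\bar BT)\le h^3H(V)$, and (19) gives $|T|\le Ch^{1/2}|V|$. The new coordinates are

$$F^+=F+V(I+T)^{-1},\qquad A^+=(I+T)A.$$

Thus $F$ moves by $\bar H^{-1}g+o(|g|)$ and $A$ moves by $O(h^{1/2}|g|)$. If the segment between the two points lies in $\Xi_n$, Lemma 4 gives

$$g^+=(I-J\bar H^{-1})g+o(|g|).$$

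The eigenvalues of $J^{1/2}\bar H^{-1}J^{1/2}$ lie in $[C^{-1},3/2]$. Hence, for a constant $\alpha<1$,

$$|J^{-1/2}g^+|\le\alpha\,|J^{-1/2}g|.\tag{22}$$

*One bandwidth.* Suppose the iteration starts with $|F|=o(1)$ and $\operatorname{dist}(A,\mathcal O)\le h_0^{1/4}/2$. Then $g$ starts at $o(1)$, by Lemma 4. By induction using (22), the steps are bounded by a geometric series, with total $o(1)$ in $F$ and $o(h^{1/2})$ in $A$. So all the segments stay in $\Xi_n$, and the iterates converge to a zero $(F,\hat\vartheta,A)\in\Xi_n$ of $g$.

At this zero, Lemma 4 gives $0=g(0,\hat\vartheta,A)-JF+o(|F|)$. Therefore

$$|F|\le C\{|\hat\vartheta|+|g(0,0,A)|\}.\tag{23}$$

*All bandwidths.* The right side of (23) is $o(1)$, with a bound that does not depend on the starting point. Passing to the next bandwidth multiplies $F$ by the constant $c^{-3/2}$. The total movement of $A$ over all bandwidths is $o(\sum h^{1/2})=o(h_0^{1/2})$. So the starting conditions hold at every bandwidth.

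At the last bandwidth $h\asymp h_{opt}$, and $\hat BA^{-1}-B_0=h^{3/2}F$. By (23) and Lemmas 5 and 6,

$$r(\hat{\boldsymbol\beta}_j,\boldsymbol\beta_j)\le h^{3/2}|F|\le C\Big\{|\hat\theta-\theta_0|+\sup_A|G(0,0,A)|\Big\}=O_p\big(h_{opt}^4+n^{-1/2}\big).$$

This proves Theorem 1. ∎

*Remark.* The proof also covers three variants of the algorithm.

- Centering $\hat x_l$ at $\hat x_i$ in (6) leaves $G$ and the lower bounds in (19) unchanged. The upper bound then follows from Cauchy–Schwarz and $n^{-1}\sum_i|x_i|^4\le C$.
- Orthonormalizing by $B\mapsto B(B^\top B)^{-1/2}$ after each step leaves $F$ unchanged and moves $A$ by $O(h^{1/2}|g|)$.
- Computing $\hat f_i$ from the $x_l$ in place of the $\hat x_l$, as RQJ do in their Appendix D, only sets $\vartheta=0$ inside $\omega_i$.

## D The Role of Identifiability and Symmetry

This appendix is not used in the proof.

*Identifiability.* Let $p=d=1$, $q=2$ and $\mu=0$, with a single configuration having $S=I_2$. Let $Y$ be binary and let $\Phi$ be the standard normal distribution function. Compare the two models

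$$\Delta=\operatorname{diag}(1,2),\quad\sigma^2=2,\quad E(Y\mid\delta)=\Phi\{\sqrt3\,(2\delta_1+\delta_2)\},$$

$$\Delta=\operatorname{diag}(2,3),\quad\sigma^2=1,\quad E(Y\mid\delta)=\Phi\{(3\delta_1+2\delta_2)/\sqrt{27}\},$$

where subscripts denote coordinates. Both satisfy A1–A5 of RQJ. In both, $W\sim\mathcal N\{0,\operatorname{diag}(3,4)\}$ and $E(Y\mid W)=\Phi(W_1/3+W_2/4)$. The data have the same law but the index spaces differ, so no estimator is consistent under both models.

*Symmetry.* Let $p=1$, $d\ge3$, $q=d+1$, $\mu=0$ and $\Delta=I$. Take a single configuration with $S^\top S=I$ and more than $q$ time points. Let $B_0$ select the first $d$ coordinates, and let $Y$ given $\delta$ be normal with variance $\exp(\delta_q)$. Then $E\{\omega(u)z\epsilon^2\}\ne0$.

Suppose that $K$ has mean zero and identity covariance, but that $a=\int tK(t)^2dt\ne0$. The calculation for (21) now gives $N^{-1}\{\omega(u_l)Aa+o(1)\}$ on $\Xi_n$. The diagonal term of (20) then has exact order $(Nh)^{-1}\asymp n^{-3/(d+4)}$, and it dominates the other terms of $G(0,0,A)$.

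Lemma 4 and the convergence argument in Section C.4 do not use symmetry. Since $|\partial g|\le C$, the iteration ends at a distance of order at least $n^{-3/(d+4)}$ from the truth, even when started at $B_0$. This exceeds (2).
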